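# BaLS: Banded Latin Stratification and Sharp Bounds on the Parallel Work of Incremental Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel incremental methods for matrix and tensor factorization cut each dimension of the data into $p$ intervals and process non-conflicting blocks together, one stratum at a time. The balanced stratification used by HAMSI equalizes the intervals, but the running time depends on the heaviest block of each stratum. We determine how much this loses in the worst case when the strata are chosen optimally. For matrices, the loss factor is $\ln p+O(1)$ with $p$ strata and $\ln(p/q)+O(1)$ with $p+q-1<2p$ strata. With $K$ strata, $p\ll K\ll p^2$, it is $1+(\frac14+o(1))p/K$. If blocks are kept whole, no other placement of the cuts improves the leading term $\ln p$. For balanced third-order tensors with whole blocks, the factor is $(\frac52+o(1))\ln p$. The matrix results also give sharp constants for the switch scheduling problem of Towles and Dally.

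## 1 Introduction

Factorizing a partially observed matrix or tensor leads to a problem of the form
$$\min_x\sum_{i=1}^N f_i(x_{\alpha_i}),$$
with one term for each observed entry. Two terms share variables only if their entries share an index. *Stratification* uses this by cutting each dimension into $p$ intervals, which divides the data into blocks. Blocks with no interval in common can be processed by different threads. A set of such blocks is a *stratum*, and the threads synchronize after each stratum.

In their work on HAMSI, Kaya et al. [7] measure a pass over the data by
$$parWork=\sum_{k=1}^K\max_b|S_{k,b}|,$$
where $S_{k,b}$ is the set of entries processed in block $b$ of stratum $k$. The ideal value is $N/p$. Their scheme Strata-B places the cuts so that every interval holds about $N/p$ entries. It keeps the order of the indices, and hence the memory layout, and it was the fastest scheme in their experiments.

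Balanced intervals need not give balanced strata. Take $p=3$ and the block sizes
$$\begin{pmatrix}2&1&1\\2&1&1\\0&2&2\end{pmatrix}.$$
Every interval holds four entries, yet three strata force $parWork\ge2+2+1$. With a fourth stratum, the larger blocks can be split and the ideal value is reached. This suggests our question: *how much parallel work can balanced stratification lose, and how many extra synchronizations recover it?*

### 1.1 Problem Statement

Let the data have $d$ dimensions, or *modes*. We call an interval of one mode a *slab*. The blocks are the edges of the complete $d$-partite hypergraph on the slabs, and the strata are its matchings. For $d=2$ this hypergraph is $K_{p,p}$. We write $\Delta(G)$ for the maximum degree of a set $G$ of blocks.

Let $\Lambda$ be the largest number of entries in a slab. Strata-B gives $\Lambda\le N/p+n_{\max}$, where $n_{\max}$ is the largest number of entries sharing an index. Dividing the block sizes by $\Lambda$ gives a *load array*, that is, an array $A=(a_e)$ with
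$$a_e\ge0,\qquad \sum_{e\ni v}a_e\le1\quad\text{for every slab }v.$$
A *schedule* is a list of matchings $M_1,\dots,M_K$ with *lengths* $w_k\ge0$ such that
$$\sum_{k:\,e\in M_k}w_k\ge a_e\quad\text{for every block }e.$$
Its *cost* is $\sum_kw_k$. It is *unsplit* if no block occurs twice. For an unsplit schedule with the shortest possible lengths, the cost is exactly $parWork/\Lambda$. For a general schedule, rounding to whole entries adds at most $K$ to $parWork$.

We study two quantities:

- For $K\ge p$, $\rho(p,K)$ is the supremum over load matrices of the least cost of a schedule with at most $K$ strata.
- $\tau_d(p)$ is the supremum over load arrays of order $d$ of the least cost of an unsplit schedule, with any number of strata.

Lower bounds for these quantities apply to actual data. Suppose slab $v$ falls short of load one by $\delta_v$, and these deficits total $s>0$ in each mode. Adding $s^{1-d}\prod_{v\in e}\delta_v$ to each $a_e$ makes every slab sum equal to one. If the resulting array is rational, put $\Lambda a_e$ entries in block $e$ for a suitable $\Lambda$, with no two entries sharing an index. Strata-B then returns exactly this array.

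### 1.2 A Motivating Example

**Example 1.** An unsplit matrix schedule that uses all blocks in $p$ strata is a Latin square, with one symbol per stratum. No fixed square works well. Take a maximal set of cells with distinct rows, columns and symbols, and let $s$ be its size. If $s<p$, an unused row shows $p-s$ different symbols in the unused columns, and all of them are already used. Thus $s\ge p/2$. Placing load one on these cells makes the square cost at least $p/2$.

Even a square chosen after seeing the data has a loss. If some row contains $m$ loads equal to $1/m$, then the $m$th longest stratum has length at least $1/m$. Different rows can do this for different $m$, which forces a cost of $1+\frac12+\frac13+\cdots$. We shall see that, up to an additive constant, no matrix is worse.

### 1.3 Related Literature

Stratification for matrix factorization is due to Gemulla et al. [4]. Kaya et al. [7] proposed Strata-B for matrices and tensors and evaluated it experimentally on matrices.

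Once the cuts are fixed, the matrix problem coincides with a problem in switch scheduling that goes back to Gopal and Wong [5]. In our notation, Towles and Dally [13] proved
$$\Omega(\log p)\le\rho(p,p)\le4(4+\log_2p),\qquad \rho(p,2p)\le2.$$
Their lower bound also combines loads of many scales. Wu et al. [15] reduced the upper bound for $K=p$. For $K>p$, the ADAPT algorithm of Wu et al. [14] splits each load into a quotient and a residue, and gives $\rho(p,K)\le1+p/(K-p)$. Their SRF algorithm moves some residues into the quotient and reaches $7/4$ at $K=2p$. We use both ideas. Related work approximates the optimum of a given instance [3, 8]. To our knowledge, neither the leading constant of $\rho(p,p)$ nor the sharp dependence on $K$ was known.

Our rounding tool is that of Beck and Fiala [2] and Karp et al. [6]. Rohwedder and Schnaars [12] used such rounding in coflow scheduling to assign edges to groups of time slots before coloring them, and our bands follow this idea. For tensors, we use an edge-coloring bound conjectured by Alon and Kim [1] and recently proved by Qiao, Lu and Song [11]. It extends the theorem of Pippenger and Spencer [10].

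The contributions are as follows:

- We determine $\rho(p,K)$ within an additive constant for $p\le K<2p$. In particular, $\varepsilon p$ extra strata give cost $\ln(1/\varepsilon)+O(1)$, where the ADAPT bound is $1+1/\varepsilon$.
- We show that $\rho(p,K)-1\sim p/(4K)$ for $p\ll K\ll p^2$.
- We prove that the cuts of Strata-B are asymptotically optimal in the worst case for unsplit matrix schedules.
- We prove $\tau_3(p)\sim\frac52\ln p$. For higher orders, we bound the coefficient of $\ln p$ between two constants that both grow as $d^2/2$.

## 2 Proposed Algorithm: BaLS

Example 1 suggests placing a block of load $a$ within roughly the first $1/a$ strata. Placing the heaviest blocks first guarantees only about $2/a$, because a block's row and its column can each obstruct about $1/a$ strata.

We instead spread the block evenly over all of the first $1/a$ strata. Each slab then uses each stratum to a total extent of at most one. It remains to round this fractional assignment and complete it to a Latin square.

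### 2.1 BaLS

Throughout, we use Kőnig's theorem: a bipartite multigraph of maximum degree $D$ splits into $D$ matchings, and these are perfect if the multigraph is regular.

**Algorithm 1: Banded Latin Stratification (BaLS)**

*Input:* a load matrix of order $p\ge27$ and an integer $1\le q\le p$.

1. Take $\lceil qa_e\rceil-1$ copies of each block with $a_e>0$. Split this multigraph into $q-1$ matchings, give each length $1/q$, and subtract them from $A$.
2. Put $J=\lfloor\sqrt{p/27}\rfloor$. Apply Lemma 2 to the residual matrix with $k_j=j^2$ to obtain *bands* $G_1,\dots,G_J$.
3. For $j=1,\dots,J$, put $m_j=2j+1$ and $s_j=\lceil27j^2m_j/p\rceil$. Use Lemma 3 to extend $G_j\setminus\bigcup_{i<j}F_i$ to an $(m_j+s_j)$-regular graph $F_j$, edge-disjoint from $F_1,\dots,F_{j-1}$.
4. Let $F_{J+1}$ consist of the remaining edges of $K_{p,p}$. Split every $F_j$ into perfect matchings. Give each matching the length of its largest residual load.

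Step 4 produces a Latin square, so there are $p+q-1$ strata in all. For $q=1$, no block is split.

### 2.2 Parallel Work

The analysis rests on three lemmas. All proofs are in Appendix A. The first lemma is the known rounding principle [2, 6] in the form we need.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be random vectors that take finitely many values. Suppose every value is nonnegative and has coordinate sum at most $s$, where $s>0$. Then one can choose a value $z_i$ of each $Z_i$ so that $\sum_iz_i$ exceeds $\sum_i\mathbb EZ_i$ by at most $s$ in every coordinate.*

The second lemma rounds the fractional assignment described above.

**Lemma 2.** *Let $A$ be a load array of order $d$, and let $0=k_0<k_1<\dots<k_J$ be real numbers. The blocks with $a_e>1/k_J$ can be partitioned into $G_1,\dots,G_J$ so that*
$$\Delta(G_j)\le k_j-k_{j-1}+d,\qquad a_e\le1/k_{j-1}\quad\text{for }e\in G_j,\ j\ge2.$$

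The third makes a band regular at a small extra cost.

**Lemma 3.** *Let $F$ and $G$ be edge-disjoint spanning subgraphs of $K_{p,p}$, where $F$ is $r$-regular and $\Delta(G)\le m$. Suppose that $m,s$ are nonnegative integers and that some $b$ satisfies*
$$r+2m+s\le b\le p/3,\qquad sp\ge3mb.$$
*Then $G$ extends to an $(m+s)$-regular spanning subgraph that is edge-disjoint from $F$.*

Together they show that BaLS is optimal in the worst case up to an additive constant.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le q\le p$,*
$$\ln\frac pq-\ln2\ \le\ \rho(p,p+q-1)\ \le\ \ln\frac pq+C.$$
*The bounds for $q=1$ also hold for $\tau_2(p)$.*

Thus every doubly stochastic matrix of order $p$ can be partitioned into $p$ transversals whose maxima sum to at most $\ln p+C$.

## 3 Partitioning and Synchronization

There are two natural ways to reduce the loss further: synchronize more often, or move the cuts. For the first, we obtain the exact first-order return.

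**Theorem 2.** *There is an absolute constant $C'$ such that, for all $K\ge2p$,*
$$1+\frac p{4K}-\frac1p\ \le\ \rho(p,K)\ \le\ 1+\frac{p+16}{4K}+C'\Big(\frac pK\Big)^{3/2}.$$
*The lower bound holds for all $K\ge p$. In particular, if $K/p\to\infty$ and $K/p^2\to0$, then*
$$\rho(p,K)=1+\Big(\frac14+o(1)\Big)\frac pK.$$

Theorems 1 and 2 together give
$$\rho(p,K)-1=\Theta\Big(\ln\frac K{K-p+1}\Big)\qquad\text{uniformly for }p\le K\le p^2/8.$$

In an implementation, each stratum also has a fixed overhead. In HAMSI it consists of a barrier and a quasi-Newton update. Suppose this overhead takes as long as processing $\sigma$ entries. We model the time of a pass as $(N/p)\sum_kw_k+\sigma K$. Rounding to whole entries replaces $\sigma$ by at most $\sigma+1$.

**Corollary 1.** *If $p^2\ll N/\sigma\ll p^4$, then the optimal time of a pass, in the worst case over load matrices, is*
$$\frac Np+(1+o(1))\sqrt{\sigma N}.$$

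We turn to the cuts. Strata-B treats each dimension separately, so one might expect a joint optimization of the cuts to remove the logarithm. It does not even change the leading constant.

**Theorem 3.** *For every $\varepsilon>0$ and all large $p$, there are arbitrarily large data matrices with $n_{\max}\le p$ and the following property. For every division of the rows and of the columns into at most $p$ intervals each, and every partition of the resulting blocks into strata,*
$$parWork\ge(1-\varepsilon)\frac Np\ln p.$$

By Theorem 1, Strata-B followed by BaLS with $q=1$ always gives $parWork\le(\ln p+C)(N/p+n_{\max})$. So, for data with $n_{\max}=o(N/p)$, this combination is asymptotically optimal in the worst case among schemes that preserve the index order and keep blocks whole.

## 4 Extension to Tensors

A slab of an order-$d$ tensor contains $p^{d-1}$ blocks, so Example 1 suggests a cost of $(d-1)\ln p$. This is too small, because blocks can now conflict pairwise without all sharing a slab.

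For $d=3$, take slabs $u,v,w$ in different modes. The blocks of the forms $(u,v,*)$, $(u,*,w)$ and $(*,v,w)$ conflict pairwise, and this costs an extra factor $3/2$. There are only $O(p)$ such blocks. The factor therefore applies to loads between $1$ and $1/p$, but not to loads between $1/p$ and $1/p^2$. This predicts a total of $\frac32\ln p+\ln p$.

To prove this, put $\alpha_t=t-1+1/t$. A hypergraph is *$t$-simple* if any two of its edges share at most $t$ vertices. We use the following result, which is needed only for the upper bound in this section.

**Theorem A** (Qiao, Lu and Song [11, Theorem 1.5]). *For $d\ge t\ge1$ and $\eta>0$, there is $\Delta_0$ such that every $d$-uniform $t$-simple hypergraph of maximum degree $\Delta\ge\Delta_0$ splits into at most $(\alpha_t+\eta)\Delta$ matchings.*

Our bands need not be $t$-simple. However, a large degree bound lets us treat them as if they were.

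**Lemma 4.** *Fix $1\le t<d$ and $\varepsilon>0$. Let $p$ be large and $p^{d-t-1}\ln^4p\le D\le p^d$. Then every set $G$ of blocks with $\Delta(G)\le D$ splits into at most $(\alpha_t+\varepsilon)D$ matchings.*

Put $\gamma_1=1$ and $\gamma_2=3/2$. For $t\ge3$, let $\gamma_t$ be the largest prime power not exceeding $t-1$.

**Theorem 4.** *For fixed $d\ge3$ and $p\to\infty$,*
$$\Big(\sum_{t=1}^{d-1}\gamma_t-o(1)\Big)\ln p\ \le\ \tau_d(p)\ \le\ \Big(\sum_{t=1}^{d-1}\alpha_t+o(1)\Big)\ln p.$$
*The upper bound is achieved with at most $(1+o(1))p^{d-1}$ strata. In particular,*
$$\tau_3(p)=\Big(\frac52+o(1)\Big)\ln p.$$

By the prime number theorem, both sums are asymptotic to $d^2/2$ as $d\to\infty$.

## 5 Conclusion and Future Work

With whole blocks, balanced stratification loses a factor asymptotic to $\ln p$ for matrices and $\frac52\ln p$ for third-order tensors in the worst case. For matrices, better cuts do not reduce this loss. Splitting blocks does: any fixed percentage of extra synchronizations makes the loss bounded, and further synchronizations reduce the excess at the rate $p/(4K)$.

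These are worst-case asymptotic results. We have not optimized $C$ and $C'$, and we make no claim about running times on particular datasets. When $K/p>1$ is fixed, we know $\rho(p,K)-1$ only within a constant factor, and its limit is open. For $d\ge4$ the constants in Theorem 4 differ; for $d=4$ they are $9/2$ and $29/6$. We also do not know whether optimizing the cuts can lower the constant $5/2$.

## A Omitted Proofs

### Proof of Lemma 1

Start with $\pi_{i,z}=\Pr(Z_i=z)$. Call a variable *floating* if it lies strictly between $0$ and $1$. Only floating variables are changed, and the equations $\sum_z\pi_{i,z}=1$ are maintained. Initially every coordinate is *retained*. Before each step, permanently discard every retained coordinate $r$ for which
$$\sum_{(i,z)\text{ floating}}(1-\pi_{i,z})z_r\le s.\tag{1}$$

Suppose there are $f>0$ floating variables, belonging to $g$ of the vectors. Then $f\ge2g$, and the numbers $1-\pi_{i,z}$ over the floating variables sum to $f-g$. So the left sides of (1), summed over all $r$, total at most $s(f-g)$. Hence fewer than $f-g$ coordinates are retained.

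Preserving the $g$ sums, and the value $\sum_{i,z}\pi_{i,z}z_r$ for each retained $r$, therefore imposes fewer than $f$ linear equations. Move along a nonzero solution of the homogeneous system until some floating variable reaches $0$ or $1$.

After finitely many steps, all variables are integral. Each coordinate keeps its initial value until it is discarded, and by (1) it rises by at most $s$ afterwards. ∎

### Proof of Lemma 2

For a block with $a_e>1/k_J$, let $\ell\ge1$ be the least index with $a_e>1/k_\ell$. Send $e$ to band $j\le\ell$ with probability
$$\frac{k_j-k_{j-1}}{k_\ell}\le(k_j-k_{j-1})a_e.$$
The expected degree of any slab in band $j$ is at most $k_j-k_{j-1}$.

Record the choice of band $j$ by the indicator vector of the $d$ pairs $(v,j)$ with $v\in e$. Lemma 1 with $s=d$ gives the degree bound. If $2\le j\le\ell$, then $a_e\le1/k_{j-1}$ by the minimality of $\ell$. ∎

### Proof of Lemma 3

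Let $R$ be the complement of $F\cup G$ in $K_{p,p}$. Put $f(v)=m+s-\deg_G(v)$, so that $s\le f(v)\le m+s$. The function $f$ has the same total $\Phi$ on both sides. By the max-flow min-cut theorem, $R$ has a subgraph with degrees $f$ provided that
$$e_R(X,Y)\ge f(X)+f(Y)-\Phi$$
for all vertex sets $X,Y$ on opposite sides. By symmetry, assume $|X|\le|Y|$.

If $|Y|\ge b$, every vertex of $X$ has at least $b-r-m\ge m+s$ neighbors in $Y$ in the graph $R$. Then $e_R(X,Y)\ge f(X)$, which suffices.

If $|Y|<b$, then
$$f(X)\le(m+s)b\le\tfrac23sp\le s(p-|Y|)\le\Phi-f(Y),$$
so the required lower bound is at most zero. Adding the resulting subgraph to $G$ proves the lemma. ∎

### Proof of Theorem 1

*Upper bound.* If $p<27$, any Latin square costs less than $27$. Otherwise we run Algorithm 1.

In Step 1, a block with $a_e>0$ has fewer than $qa_e$ copies, so all degrees are at most $q-1$. This step costs less than one and leaves loads in $[0,1/q]$.

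Step 2 gives $\Delta(G_j)\le m_j$. In Step 3, take $b=9j^2\le p/3$. Then $s_jp\ge3m_jb$ and $s_j\le m_j$. The union of $F_1,\dots,F_{j-1}$ is regular of degree
$$r\le2\sum_{i<j}m_i=2(j^2-1).$$
Hence $r+2m_j+s_j\le2j^2+6j+1\le b$, and Lemma 3 applies.

The bands $G_1,\dots,G_{j-1}$ are contained in $F_1\cup\dots\cup F_{j-1}$. Therefore every residual load in $F_j$ is at most $(j-1)^{-2}$ for $2\le j\le J+1$. We bound the cost of Step 4 in three parts.

- The graph $F_{J+1}$ costs at most $p/J^2\le108$.
- The graphs with $j\le\min(J,\sqrt q+1)$ give at most $2((\sqrt q+2)^2-1)\le16q$ matchings. They cost at most $16$.
- The remaining graphs cost at most
$$\sum_{\sqrt q+1<j\le J}\frac{m_j+s_j}{(j-1)^2}=\sum_{\sqrt q+1<j\le J}\Big(\frac2j+O\Big(\frac1{j^2}+\frac jp\Big)\Big)\le\ln\frac pq+O(1).$$

*Lower bound.* For $m=1,\dots,\lceil p/2\rceil$ in turn, put $m$ loads equal to $1/m$ in row $m$, keeping all column sums at most one. This is possible for $m\ge2$ because the earlier rows have total load $m-1$. So at most $m-1$ columns have load above $1-1/m$, and at least $p-m+1\ge m$ columns are available.

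Now replace every $a_e$ by $(1-\varepsilon)a_e+\varepsilon/p$, so that all loads are positive. Consider a schedule with at most $p+q-1$ strata and lengths $w_1\ge w_2\ge\cdots$. All $p$ blocks of a row must occur, and a stratum contains at most one of them. So at most $q-1$ of them occur more than once.

For $m\ge q$, at least $m-q+1$ of the $m$ large blocks in row $m$ therefore occur exactly once, and they lie in different strata. Hence $w_{m-q+1}\ge(1-\varepsilon)/m$. The cost is at least
$$(1-\varepsilon)\sum_{m=q}^{\lceil p/2\rceil}\frac1m\ge(1-\varepsilon)\ln\frac p{2q}.$$
Let $\varepsilon\to0$. For an unsplit schedule with any number of strata, the same argument applies with $q=1$. ∎

### Proof of Theorem 2

*Upper bound.* Fix positive integers $n$ and $h$. We cover the loads by *long* pieces of length $1/n$ and *short* pieces of length $1/(nh)$. Write $na_e=z_e+\theta_e$, where $z_e$ is an integer and $0\le\theta_e<1$. Block $e$ receives $z_e$ long pieces. In addition, it receives

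- one more long piece, with probability $\theta_e$, or
- $\lceil h\theta_e\rceil$ short pieces, with probability $1-\theta_e$.

Both choices cover $a_e$.

Give each slab two coordinates. The first counts its additional long pieces, and the second counts its short pieces divided by $h$. Each choice has coordinate sum at most two. Also
$$(1-\theta_e)\frac{\lceil h\theta_e\rceil}h\le\frac14+\frac1h.$$
By Lemma 1, the choices can be made so that every slab has at most $n+2$ long pieces and at most $h(p/4+p/h+2)$ short pieces.

Apply Kőnig's theorem to the long and short pieces separately. This gives at most $n+6hp$ strata, with cost at most
$$1+\frac{p/4+p/h+4}n.$$
If $\kappa=K/p\ge144$, take $h=\lfloor\sqrt\kappa\rfloor$ and $n=K-6hp\ge K(1-6/\sqrt\kappa)$. The cost is then at most $1+(p+16)/(4K)+O(\kappa^{-3/2})$. If $2\le\kappa<144$, Theorem 1 gives $\rho(p,K)\le\rho(p,2p-1)\le C$, and it suffices to enlarge $C'$.

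*Lower bound.* For $1\le c<p$, put $a=1/((c+1)(p-c))$ and
$$A_c=\begin{pmatrix}\frac1{c+1}&a\\[2pt]0&\frac1{p-c}\end{pmatrix}.$$
Each displayed value fills a constant submatrix, and the upper left submatrix has $c+1$ rows and $c$ columns. The matrix $A_c$ is doubly stochastic. Matrices of this shape are classical examples in the study of diagonals; see Marcus and Ree [9].

Take a schedule with at most $K$ strata and cost $W$. Let $u_k\le c$ be the number of upper left blocks in $M_k$. These blocks have total load $c$, so $\sum_ku_kw_k\ge c$.

The matching $M_k$ contains at most $1+(c-u_k)$ upper right blocks, and it covers at most $\min(w_k,a)$ of the load of each. The upper right blocks have total load one. Therefore
$$1\le\sum_k(1+c-u_k)\min(w_k,a)\le Ka+\sum_k(c-u_k)w_k\le Ka+c(W-1).\tag{2}$$

If $K\ge p^2/4$, the claimed bound follows from $\rho\ge1$. Otherwise take $c=\lfloor2K/p\rfloor$, so that $2\le c<p/2$ and $Ka\le p/(2(p-c))$. Then (2) gives
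$$W-1\ge\frac{p-2c}{2c(p-c)}\ge\frac1{2c}-\frac1p\ge\frac p{4K}-\frac1p.\qquad∎$$

### Proof of Corollary 1

Put $x=\sqrt{N/\sigma}\,/p$, so that $x\to\infty$ and $x=o(p)$. For the upper bound, apply Theorem 2 with $K=\lceil px/2\rceil$. The excess work and the overhead are each at most $(\frac12+o(1))\sqrt{\sigma N}$.

For the lower bound, use $A_c$ with $c=\lfloor x\rfloor$. Every schedule has $W\ge1$. Whatever its number $K$ of strata, (2) gives
$$\frac Np(W-1)+\sigma K\ge\min\Big(\frac N{pc},\frac\sigma a\Big)\ge\Big(1-\frac cp\Big)\sqrt{\sigma N}.\qquad∎$$

### Proof of Theorem 3

Fix a small $\delta>0$. Put $L=\ln p$, $T=\lfloor(1-2\delta)L/\delta\rfloor$ and
$$m_t=\lceil p^\delta(1+\delta)^t\rceil\qquad(0\le t\le T).$$
Then $p^\delta\le m_t\le p^{1-\delta}+1$. Let $N$ be any multiple of $Tm_1\cdots m_T$, and put $n_t=N/(Tm_t)$.

Let $Y_t=(I\ I\ \cdots\ I)$ consist of $m_t$ identity matrices of order $n_t$. The observed entries are the nonzeros of $\operatorname{diag}(Y_1,\dots,Y_T)$. Each $Y_t$ has $N/T$ entries. Each column has one entry, and each row has at most $p$.

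Fix the cuts and the strata. The blocks of a slab lie in different strata, so we may assume that no slab holds more than $LN/p$ entries. Every column interval then has at most $LN/p$ columns, which is less than $n_t$ for large $p$. Consequently, *two entries in the same row never lie in the same block*.

A *strip of type $t$* is a nonempty intersection of a row interval with the rows of $Y_t$. If there are $c_t$ strips of type $t$, then $\sum_tc_t\le p+T$. The entries of such a strip form $m_t$ diagonal *segments* of equal size, one in each identity matrix. The segments of all strips occupy pairwise disjoint intervals of columns. So fewer than $p$ segments are broken by a column cut.

Call a strip *bad* if more than a $\delta$ fraction of its segments are broken. There are at most $p^{1-\delta}/\delta$ bad strips. For large $p$, they hold at most $LN/(\delta p^\delta)\le\delta N/T$ entries in total. Hence, for each $t$, some strip of type $t$ is not bad and holds at least $(1-\delta)N/(Tc_t)$ entries.

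This strip has at least $(1-\delta)m_t$ unbroken segments. They all meet its first row, so they lie in different blocks of one slab, and hence in different strata. Let $h_1\ge h_2\ge\cdots$ be the sizes of the heaviest blocks of the strata. We have shown that
$$h_{\lceil y\rceil}\ge\frac{(1-\delta)N}{Tc_tm_t}\qquad\text{for }0<y\le(1-\delta)m_t.$$

Integrate over $(1-\delta)m_{t-1}<y\le(1-\delta)m_t$ and sum over $t$. For large $p$ we have $1-m_{t-1}/m_t\ge\delta(1-\delta)$. By the Cauchy–Schwarz inequality,
$$parWork\ge(1-\delta)^3\,\frac{\delta N}T\sum_{t=1}^T\frac1{c_t}\ge(1-\delta)^3\,\frac{\delta TN}{p+T}.$$
The right side equals $(1-\delta)^3(1-2\delta-o(1))LN/p$. Choose $\delta$ small in terms of $\varepsilon$. ∎

### Proof of Lemma 4

Put $L=\ln p$ and $T=\lceil D/L^2\rceil$. Say that two blocks *clash* if they share at least $t+1$ slabs. A block clashes with at most
$$\binom d{t+1}p^{d-t-1}\le2^dT/L^2$$
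others. Process the blocks of $G$ in any order. Put each into one of $T$ classes, chosen uniformly among the classes that contain no block clashing with it. Every class is then $t$-simple.

Given the earlier choices, a block enters a specified class with probability at most $1/(T(1-2^d/L^2))$. So the degree of a slab in a class is stochastically dominated by a binomial variable of mean at most $(1+o(1))L^2$. For fixed $\eta>0$, Chernoff's bound shows that this degree exceeds $(1+\eta)L^2$ with probability $e^{-\Omega(L^2)}$. There are only $dpT=p^{O(1)}$ pairs of a slab and a class. Hence some outcome has all degrees at most $(1+\eta)L^2$.

By Theorem A, each class splits into at most $(\alpha_t+\eta)(1+\eta)L^2$ matchings. This includes classes of maximum degree below $\Delta_0$, for which greedy coloring uses at most $d\Delta_0$ matchings. Since $TL^2=(1+o(1))D$, a small enough $\eta$ proves the lemma. ∎

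### Proof of Theorem 4

Fix $0<\varepsilon<1$ and put $L=\ln p$. Implied constants may depend on $d$ and $\varepsilon$.

*Upper bound.* Apply Lemma 2 with $k_j=(1+\varepsilon)^{j-1}$ for $j\ge1$, where $J$ is the largest index with $k_J\le p^{d-1}/\sqrt L$. Band $j$ has maximum degree at most $D_j$, where $D_1=d+1$ and $D_j=\varepsilon k_{j-1}+d$ for $j\ge2$. Greedy coloring splits it into at most $dD_j$ matchings, so any single band can be scheduled at cost $O(1)$.

For $1\le t<d$, say that band $j\ge2$ has *type $t$* if
$$p^{d-t-1}L^5\le k_{j-1}<p^{d-t}.$$
Only $O(\ln L)$ bands have no type, and we color these greedily. At most $1+L/\ln(1+\varepsilon)$ bands have type $t$. By Lemma 4, each of them costs at most
$$(\alpha_t+\varepsilon)D_j/k_{j-1}=(\alpha_t+\varepsilon)(\varepsilon+o(1)).$$

The blocks outside all bands have load at most $1/k_J$. Identify the blocks with $\mathbb Z_p^d$, and group these remaining blocks by the $p^{d-1}$ cosets of the subgroup generated by $(1,\dots,1)$. Each coset is a matching, so they cost at most $p^{d-1}/k_J=O(\sqrt L)$.

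The total cost is at most
$$\frac{\varepsilon}{\ln(1+\varepsilon)}\sum_{t=1}^{d-1}(\alpha_t+\varepsilon)L+o(L).$$
The number of strata is at most $p^{d-1}+O(k_J+J)=(1+o(1))p^{d-1}$. Let $\varepsilon\to0$.

*Lower bound.* For each $1\le t<d$, we construct a family $\mathcal F_t$ of pairwise intersecting $t$-sets of slabs. Each set has at most one slab per mode, and $|\mathcal F_t|=\gamma_t\Delta(\mathcal F_t)$.

- For $t=1$, take a single slab.
- For $t=2$, take a triangle on three slabs from different modes.
- For $t\ge3$, take a projective plane of order $\gamma_t$, and delete a point and the $\gamma_t+1\le t$ lines through it. Assign the remaining points of each deleted line to a mode of their own. The other $\gamma_t^2$ lines intersect pairwise, and each point lies on $\gamma_t$ of them. Pad each line to size $t$ with private slabs in further modes.

Next we enlarge these families, adapting a construction of Alon and Kim [1]. For $n\ge d$, the *gadget* $(t,n)$ consists of a copy of $\mathcal F_t$ and $n$ additional slabs in every mode. Complete each member of $\mathcal F_t$ to a block in all $n^{d-t}$ ways using the additional slabs. This gives $m=|\mathcal F_t|n^{d-t}$ distinct, pairwise intersecting blocks. Give each of them load $\gamma_t/m$.

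A slab of $\mathcal F_t$ has load at most one, and an additional slab has load at most $\gamma_t/n\le1$. In any unsplit schedule with lengths $w_1\ge w_2\ge\cdots$, the gadget forces $w_m\ge\gamma_t/m$.

Put $n_1=\lceil d/\varepsilon\rceil$ and $n_{i+1}=\lceil(1+\varepsilon)n_i\rceil\le(1+2\varepsilon)n_i$. Place all gadgets $(t,n_i)$ with $1\le t<d$ and $n_i\le p/L$ on disjoint sets of slabs. They use $O(p/L)$ slabs per mode, so they fit when $p$ is large.

For each integer $k$ in the range
$$p^{d-t-1}L\le k\le p^{d-t}/L^d,$$
some gadget $(t,n_i)$ has $k\le m\le(1+2\varepsilon)^dk$. Therefore
$$w_k\ge\frac{\gamma_t}{(1+2\varepsilon)^d\,k}.$$
The ranges for different $t$ are disjoint, and the sum of $1/k$ over each is $(1-o(1))L$. Summing over $t$ and letting $\varepsilon\to0$ proves the lower bound.

For $d=3$, both sums in the theorem equal $1+\frac32$. ∎

## References

[1] N. Alon and J. H. Kim. On the degree, size, and chromatic index of a uniform hypergraph. *J. Combin. Theory Ser. A* 77, 1997.

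[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[3] S. Bojja Venkatakrishnan, M. Alizadeh and P. Viswanath. Costly circuits, submodular schedules and approximate Carathéodory theorems. *Queueing Systems* 88, 2018.

[4] R. Gemulla, E. Nijkamp, P. J. Haas and Y. Sismanis. Large-scale matrix factorization with distributed stochastic gradient descent. *KDD*, 2011.

[5] I. S. Gopal and C. K. Wong. Minimizing the number of switchings in an SS/TDMA system. *IEEE Trans. Commun.* 33, 1985.

[6] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica* 2, 1987.

[7] K. Kaya, F. Öztoprak, Ş. İ. Birbil, A. T. Cemgil, U. Şimşekli, N. Kuru, H. Koptagel and M. K. Öztürk. HAMSI: A parallel incremental optimization algorithm using quadratic approximations for solving partially separable problems. arXiv:1509.01698.

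[8] X. Li and M. Hamdi. On scheduling optical packet switches with reconfiguration delay. *IEEE J. Sel. Areas Commun.* 21, 2003.

[9] M. Marcus and R. Ree. Diagonals of doubly stochastic matrices. *Quart. J. Math.* 10, 1959.

[10] N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory Ser. A* 51, 1989.

[11] C. Qiao, Z. Lu and H. Song. The proof of the Alon–Kim conjecture. arXiv:2611.13698, 2026.

[12] L. Rohwedder and L. Schnaars. 3.415-approximation for coflow scheduling via iterated rounding. arXiv:2502.21197, 2025.

[13] B. Towles and W. J. Dally. Guaranteed scheduling for switches with configuration overhead. *IEEE/ACM Trans. Netw.* 11, 2003.

[14] B. Wu, K. L. Yeung, M. Hamdi and X. Li. Minimizing internal speedup for performance guaranteed switches with optical fabrics. *IEEE/ACM Trans. Netw.* 17, 2009.

[15] B. Wu, K. L. Yeung, P.-H. Ho and X. Jiang. Minimum delay scheduling for performance guaranteed switches with optical fabrics. *J. Lightwave Technol.* 27, 2009.
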